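\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\hu}{\widehat u}
\newcommand{\tu}{\widetilde u}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
\textbf{\Large A gradient method with optimized inner products:\\ quadratic convergence in the full norm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Novruzi and Protas proposed a gradient method in $H^1_0(\Omega)$, $\Omega\subset\R^d$, in which a piecewise constant scalar weight in the inner product is optimized at each step. They proved a quadratic estimate for a finite-dimensional projection of the error. We obtain a quadratic estimate for the whole error. For $d\ge2$, any fixed step size and any smooth strongly convex energy, two gradient steps reproduce Newton's step up to second order, if their weights are optimized together on a sufficiently fine partition. The Hessian may be anisotropic or nonlocal. We also determine exactly when one step suffices: the Hessian at the minimizer, minus the $L^2$ product divided by the step size, must be a Dirichlet form if $d\ge3$, and a pure diffusion if $d\le2$. Hence the number two is optimal. Examples show that refinement of the partition is necessary, and that the two-step result fails for $d=1$ with a fixed step size. It is recovered there when the step size may be chosen as well.
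\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks how closely steepest descent in a Sobolev space can follow Newton's method when the only freedom is a scalar weight in the inner product. Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain, and let $H=H^1_0(\Omega)$ with the norm $\|v\|=\|\nabla v\|_{L^2}$. We consider the problem
\[
e(\hu)=\min\{e(u),\ u\in H\}.
\]
By a \emph{weight} we mean a function $\lambda\in L^\infty(\Omega)$ with positive essential infimum. It defines an inner product and a Sobolev gradient $g=g(u,\lambda)\in H$, cf.~\cite{Neu}, by
\[
(g,v)_\lambda:=\int_\Omega\lambda\nabla g\cdot\nabla v+gv\,dx=e'(u;v),\qquad\forall v\in H.
\]
A gradient step of fixed size $\kappa>0$ is the map
\begin{equation}\label{step}
u\mapsto u-\kappa g(u,\lambda).
\end{equation}
Newton's method is $u\mapsto u-h$, where $h$ minimizes the quadratic model
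\[
j_u(w)=\tfrac12e''(u;w,w)-e'(u;w).
\]

Novruzi and Protas \cite{NP} fix a finite partition of $\Omega$. Among the weights that are constant on its cells, they select a minimizer $\hl$ of $j_u(\kappa g(u,\lambda))$. Their main result is the following; they also give a version for weights that degenerate on some cells.

\begin{theorem}[\cite{NP}]\label{th:NP}
Let $e$ be three times differentiable near $\hu$, with bounded and coercive Hessian. Let $u$ be close to $\hu$, assume that $\hl$ exists, and set $\tu=u-\kappa g(u,\hl)$. Then
\[
\|P_u(\tu-\hu)\|\le C\|u-\hu\|^2,
\]
where $P_u$ is the $e''(u)$-orthogonal projection onto the span of the derivatives of $g(u,\cdot)$ at $\hl$.
\end{theorem}

The rank of $P_u$ is at most the number of cells. For the error itself, \cite{NP} gives a linear estimate, for small $\kappa$.

Estimates of the whole error are available in the theory of variable preconditioning of Kar\'atson and Farag\'o \cite{KF}, which is extended in \cite{BK,KSB}. If the Hessian at the $n$th iterate lies between $m_n$ and $M_n$ times the inner product, the asymptotic convergence factor is at most $\limsup(M_n-m_n)/(M_n+m_n)$. This gives superlinear convergence when $M_n/m_n\to1$. Newton's method itself is the optimal gradient method when all inner products are allowed \cite{KN}; see \cite{HHP} for a recent account of adaptive metrics. With scalar weights and an anisotropic Hessian, however, oscillating test functions show that $M_n/m_n$ stays away from $1$ on every partition, cf.~\cite{GNS}.

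We use the fact that the weight has to match the Hessian only on the current right-hand side. Our main result, Theorem \ref{th:two}, holds for $d\ge2$, every $\kappa>0$ and every energy as in Theorem \ref{th:NP}. It produces iterates of \eqref{step}, with piecewise constant scalar weights, such that
\[
\|u_{2n+2}-\hu\|\le C\|u_{2n}-\hu\|^2,\qquad \|u_{2n+1}-\hu\|\le C\|u_{2n}-\hu\|.
\]
As in \cite{NP}, the weights are found by minimizing $j_u$. We make two changes: the partition is refined, and two consecutive weights are optimized together. Neither the refinement nor the second step can be dispensed with, by Proposition \ref{p:fixed} and Theorem \ref{th:one}. The latter also characterizes the energies for which refinement alone removes $P_u$ from Theorem \ref{th:NP}.

The proofs borrow several ideas from homogenization. Marino and Spagnolo \cite{MS} approximated anisotropic operators by isotropic ones using layered coefficients. Camar-Eddine and Seppecher \cite{CS} used thin conducting fibres to obtain Dirichlet forms as Mosco limits of isotropic diffusions for $d\ge3$. Such nonlocal effects are absent for equicoercive energies in the plane \cite{BC}. These works suggest the dichotomy in Theorem \ref{th:one}. They concern convergence of solutions in $L^2$ or weakly in $H$, whereas we need the norm of $H$. Related questions on strong closures and on realizable fields are treated in \cite{Za,BMT}. Theorem \ref{th:two} also covers Hessians that are not limits of diffusions.

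Section \ref{s:method} defines the method, and Section \ref{s:attain} gives criteria for a function to be close to a gradient step. The error estimates are proved in Section \ref{s:errors}. Section \ref{s:models} contains examples and counterexamples, and Section \ref{s:final} concludes.

\section{A gradient method based on a pair of optimal inner products}\label{s:method}

We assume that $e$ is $C^2$ in a ball $U$ centred at $\hu$ and that, with $m>0$,
\begin{gather}
m\|v\|^2\le e''(u;v,v)\le M\|v\|^2,\qquad u\in U,\ v\in H,\label{A1}\\
\|e''(u)-e''(\hu)\|\le L\|u-\hu\|,\qquad u\in U.\label{A2}
\end{gather}
These conditions follow from the hypotheses of Theorem \ref{th:NP}. We write $\|\cdot\|_*$ for the norm of $H'$, and $t^\pm=\max(\pm t,0)$. The constant $c_P$ is such that $\|v\|_{L^2}^2\le c_P\|v\|^2$. Set
\[
\ep=1/\kappa,\qquad K=M+\ep c_P,\qquad \Gamma=2+\sqrt{8K/m}.
\]
For a weight $\mu$ and $f\in H'$, let $w=S_\mu f\in H$ solve $-\nabla\cdot(\mu\nabla w)+\ep w=f$. Then
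\begin{equation}\label{stab}
\kappa g(u,\lambda)=S_{\lambda/\kappa}e'(u),\qquad\text{and}\qquad \|S_\mu f\|\le\|f\|_*/\delta\quad\text{if }\mu\ge\delta.
\end{equation}

Fix any sequence of finite partitions of $\Omega$ whose largest cell diameter tends to zero. Let $\Lambda_N$ be the compact set of weights that are constant on the cells of the $N$th partition and take values in $[1/N,N]$. The cell averages $\mu_N$ of a weight $\mu\ge\delta$ obey the same bounds as $\mu$ and converge to it in measure. Hence $\kappa\mu_N\in\Lambda_N$ for large $N$, and
\begin{equation}\label{cells}
\|S_{\mu_N}f-S_\mu f\|\le\delta^{-1}\|(\mu_N-\mu)\nabla S_\mu f\|_{L^2}\to0.
\end{equation}

Given $u\in U$, $u\neq\hu$, put $f=e'(u)$ and $A=e''(u):H\to H'$. For weights $\lambda_1,\lambda_2$, the quadratic model predicts the two steps
\[
w_1=S_{\lambda_1/\kappa}f,\qquad w_2=S_{\lambda_2/\kappa}(f-Aw_1).
\]
We call the pair \emph{admissible} if $\|w_1\|\le\Gamma\|f\|_*/m$ and $\lambda_2\ge\kappa m/2$.

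\begin{algo}[One cycle $u\mapsto\tu$]\label{alg}\leavevmode
\begin{enumerate}
\item For $N=1,2,\dots$, let $(\hl_1,\hl_2)$ minimize $j_u(w_1+w_2)$ over the admissible pairs in $\Lambda_N^2$, if there are any. Stop when
\begin{equation}\label{test}
\|f-A(w_1+w_2)\|_*\le\|f\|_*^2.
\end{equation}
\item Set $u_1=u-\kappa g(u,\hl_1)$.
\item Set $\tu=u_1-\kappa g(u_1,\hl_2)$.
\end{enumerate}
\end{algo}

\begin{remark}
Steps 2 and 3 are ordinary gradient steps for $e$. As in \cite{NP}, the choice of weights uses only $e'(u)$ and the action of $e''(u)$. Condition \eqref{test} is the usual test for inexact Newton methods \cite{DES}; the difficulty is to show that it can be met. With $h=A^{-1}f$ we have
\begin{equation}\label{model}
\tfrac m2\|w-h\|^2\le j_u(w)-j_u(h)\le\tfrac M2\|w-h\|^2,
\end{equation}
so the question is how well $w_1+w_2$ can approximate $h$.
\end{remark}

\section{Gradients attainable with scalar weights}\label{s:attain}

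In this section $\ep=0$ is also allowed. For $\delta>0$ we study the set of steps
\[
R_\delta(f)=\{S_\mu f:\ \mu\in L^\infty(\Omega),\ \mu\ge\delta\}.
\]
We first show that a flux need not be parallel to the gradient. It suffices that their scalar product is nonnegative.

\begin{proposition}\label{p:lam}
Let $w\in H$ and $\sigma\in L^2(\Omega)^d$ satisfy $\sigma\cdot\nabla w\ge0$ a.e. Then there are $w_k\to w$ in $H$ and $0\le\mu_k\in L^\infty(\Omega)$ such that $\nabla\cdot(\mu_k\nabla w_k)\to\nabla\cdot\sigma$ in $H'$.
\end{proposition}

\begin{proof}
Let $d\ge2$. The pairs $(w,\sigma)$ for which the conclusion holds form a closed subset of $H\times L^2$. We use this to reduce to constant fields.

Fix $t\in(0,1)$ and $\eta>0$. The theorems of Lebesgue and Vitali give finitely many disjoint balls $O_i\subset\Omega$, covering all but measure $\eta$, and vectors with $s_i\cdot\xi_i\ge0$, such that
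\[
\int_{O_i}|\nabla w-\xi_i|^2+|\sigma-s_i|^2\le\eta|O_i|.
\]
Let $O_i'$ be the concentric ball with $t$ times the radius. By a cutoff and Poincar\'e's inequality, we can make $w$ affine with gradient $\xi_i$ on each $O_i'$ by a change of norm at most $C_t\sqrt\eta$. We replace $\sigma$ by $\sum s_i1_{O_i'}$. Both changes vanish as $\eta\to0$ and then $t\to1$.

It therefore suffices to prove the following for an open set $O\subset\Omega$ and vectors with $s\cdot\xi\ge0$: there are $\zeta_k\to0$ in $H^1_0(O)$ and bounded $\mu_k\ge0$, vanishing outside $O$, such that
\[
\nabla\cdot\big(\mu_k(\xi+\nabla\zeta_k)\big)\to\nabla\cdot(s1_O)\quad\text{in }H'.
\]

Suppose that $s\cdot\xi>0$. Write $\xi=\beta s+\beta'\nu$ with $\beta>0$ and a unit vector $\nu\perp s$. Let $I$ be the $1$-periodic indicator of $(0,t)$, and let $p$ be a periodic primitive of $(t-I)/(1-t)$. Take $\chi,\chi_1\in C_c^\infty(O;[0,1])$ with $\chi_1=1$ near the support of $\chi$, and set
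\[
\zeta_k=\frac{\beta'}k\chi_1\,p(kx\cdot\nu),\qquad \mu_k=\frac{\chi\, I(kx\cdot\nu)}{\beta t}.
\]
Since $p'=-1$ where $I=1$, the flux equals $\chi I(kx\cdot\nu)s/t$. Its divergence is $(s\cdot\nabla\chi)I(kx\cdot\nu)/t$. This tends to $\nabla\cdot(\chi s)$ weakly in $L^2$, hence strongly in $H'$. Also $\limsup\|\zeta_k\|^2\le\beta'^2|O|t/(1-t)$. We let $t\to0$ and $\chi\to1_O$ in $L^2$, and take a diagonal sequence.

If $s\cdot\xi=0$ and $\xi\ne0$, replace $s$ by $s+\eta\xi$ and let $\eta\to0$. If $\xi=0$, take a unit vector $\nu\perp s$ and first add the function $\eta\chi\,x\cdot\nu$, where $\chi\in C_c^\infty(O)$ equals $1$ on an open set $O'$. The previous case then applies on $O'$. Let $\eta\to0$ and then let $O'$ exhaust $O$.

Now let $d=1$. If $w=0$, take $\mu_k=k$ and $w_k=\psi/k$, where $\psi\in H$ solves $\psi''=\sigma'$. Otherwise put $\mu_k=\min(k,|\sigma|/|w'|)$ and $y_k=\sigma/\mu_k$ where $\sigma\ne0$, and $\mu_k=0$, $y_k=w'$ elsewhere. Then $\mu_ky_k=\sigma$ and $|y_k-w'|\le|\sigma|/k$. On $\{w'>0\}$, multiply $y_k$ and divide $\mu_k$ by a constant tending to $1$, chosen so that $\int y_k=0$. Take $w_k'=y_k$.
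\end{proof}

Next we allow the sign condition to fail, and bound the resulting error. For $w\in H$ define the weakly compact convex set
\[
D(w)=\{\phi\in H:\ \nabla\phi=\vartheta\nabla w\ \text{for some measurable }\vartheta:\Omega\to[0,1]\}.
\]

\begin{proposition}\label{p:dist}
Let $w\in H$, $f\in H'$, $\delta>0$ and $r=f+\delta\Delta w-\ep w$. For every $\sigma\in L^2(\Omega)^d$ with $-\nabla\cdot\sigma=r$,
\begin{equation}\label{primal}
\frac\delta2\dist(w,R_\delta(f))^2\le\int_\Omega(\sigma\cdot\nabla w)^-.
\end{equation}
Moreover,
\begin{equation}\label{dual}
\frac\delta2\dist(w,R_\delta(f))^2\le\max_{\phi\in D(w)}\big(-\langle r,\phi\rangle\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $v\in H$ minimize the continuous, strongly convex functional
\[
\frac\delta2\|v-w\|^2+\frac\ep2\|v-w\|_{L^2}^2+\int_\Omega(\sigma\cdot\nabla v)^-.
\]
Comparison with $w$ gives $\frac\delta2\|v-w\|^2\le\int(\sigma\cdot\nabla w)^-$. The optimality condition provides $\vartheta:\Omega\to[0,1]$, vanishing where $\sigma\cdot\nabla v<0$, such that
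\[
(-\delta\Delta+\ep)(v-w)-\nabla\cdot((\vartheta-1)\sigma)=0.
\]
Thus $-\delta\Delta v+\ep v-\nabla\cdot(\vartheta\sigma)=f$ and $\vartheta\sigma\cdot\nabla v\ge0$. Proposition \ref{p:lam} gives $v_k\to v$ and $\mu_k\ge0$ with $v_k=S_{\delta+\mu_k}f_k$ and $f_k\to f$ in $H'$. By \eqref{stab}, $S_{\delta+\mu_k}f\to v$. This proves \eqref{primal}.

The function $p(\rho)=\inf\{\int(\sigma\cdot\nabla w)^-:-\nabla\cdot\sigma=\rho\}$ is sublinear on $H'$ and at most $\|w\|\|\rho\|_*$. By the Hahn--Banach theorem there is $\phi\in H$ with $-\langle\rho,\phi\rangle\le p(\rho)$ for all $\rho$, and equality at $\rho=r$. Hence $-\int\sigma\cdot\nabla\phi\le\int(\sigma\cdot\nabla w)^-$ for all $\sigma\in L^2$. At almost every point we then have $-s\cdot\nabla\phi\le(s\cdot\nabla w)^-$ for all $s\in\R^d$. This says that $\nabla\phi$ lies on the segment from $0$ to $\nabla w$. So $\phi\in D(w)$, and \eqref{dual} follows from \eqref{primal}.
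\end{proof}

For $d\ge3$ curves have zero capacity, and fewer test functions are needed. Let
\[
\mathcal M=\{\Phi:\R\to\R\ \text{Lipschitz},\ \Phi(0)=0,\ 0\le\Phi'\le1\}.
\]
The curves in the next proof play the role of the fibres in \cite{CS}.

\begin{proposition}\label{p:wire}
Let $d\ge3$ and $w\in C_c^\infty(\Omega)$, and let $r$ be as in Proposition \ref{p:dist}. If $\langle r,\Phi(w)\rangle\ge0$ for all $\Phi\in\mathcal M$, then $w\in\overline{R_\delta(f)}$.
\end{proposition}

\begin{proof}
Put $\beta=\frac\delta2\dist(w,R_\delta(f))^2$. The set $D^*=\{\phi\in D(w):\langle r,\phi\rangle\le-\beta\}$ consists of uniformly Lipschitz functions and is compact in $C(\overline\Omega)$. We claim that, for each finite $X\subset\Omega$ and $\eta>0$, some $\phi\in D^*$ satisfies
\begin{equation}\label{order}
-\eta\le\phi(y)-\phi(x)\le w(y)-w(x)+\eta\qquad\text{for }x,y\in X,\ w(x)\le w(y).
\end{equation}

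Take a smooth embedded arc $\gamma:[0,1]\to\Omega$ that visits $X$ in order of nondecreasing $w$. There is a smooth $\psi$ on $[0,1]$ that agrees with $w\circ\gamma$ near $\gamma^{-1}(X)$ and has $\int(\psi')^-\le\eta$. Choose $\zeta\in C_c^\infty(\Omega\setminus X)$ with $(w+\zeta)\circ\gamma=\psi$. Since the arc has zero capacity, there are $\chi_k\in C_c^\infty(\Omega)$, equal to $1$ near it, with $\|\chi_k\|\to0$. Then $w_k=w+\chi_k\zeta\to w$ in $H$.

Applying \eqref{dual} to $w_k$ gives $\phi_k\in D(w_k)$ with $\limsup\langle r,\phi_k\rangle\le-\beta$. Along a subsequence $\phi_k\rightharpoonup\phi$, and the factors $\vartheta_k$ converge weakly-$*$. Hence $\phi\in D^*$. On a fixed neighbourhood of $X$ we have $w_k=w$, so the $\phi_k$ are uniformly Lipschitz there and converge on $X$.

An element of $D(w_k)$ decreases by at most $\int(\psi')^-\le\eta$ along any subarc of $\gamma$. To see this, use the chain rule on almost every small translate of $\gamma$, and let the translation tend to zero. Applying this to $\phi_k$ and to $w_k-\phi_k$ gives \eqref{order} in the limit.

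By compactness, a single $\phi\in D^*$ satisfies \eqref{order} with $\eta=0$ and $X=\Omega$. Thus $\phi=\Phi(w)$ with $0\le\Phi'\le1$, and $\Phi(0)=0$ by the boundary condition. Therefore $0\le\langle r,\phi\rangle\le-\beta$.
\end{proof}

\section{Error analysis}\label{s:errors}

We shall use that, by \eqref{A1} and \eqref{A2}, Newton's step $h$ at $u\in U$ satisfies
\begin{equation}\label{newton}
\|u-h-\hu\|\le\frac{3L}{2m}\|u-\hu\|^2.
\end{equation}

\subsection{Error analysis: two steps, $d\ge2$}

The first step will add rapid oscillations across the flux of an ordinary gradient. These hardly affect the product $\sigma\cdot\nabla w$ in the first step, but make it positive on average in the second. We need two preparations. The first provides a flux that vanishes almost nowhere.

\begin{proposition}\label{p:crit}
Let $\ep>0$ and $0\ne f\in H'$. For almost every constant $\mu>0$, $\nabla S_\mu f\ne0$ a.e.\ in $\Omega$.
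\end{proposition}

\begin{proof}
Let $\gamma_k$ be the distinct Dirichlet eigenvalues of $-\Delta$, and $f_k$ the corresponding components of $f$. The function
\[
G(\mu)=\nabla S_\mu f=\sum_k\frac{\nabla f_k}{\mu\gamma_k+\ep}
\]
extends holomorphically, with values in $L^2$, to the connected open set $\mathbb C\setminus\{0,-\ep/\gamma_1,-\ep/\gamma_2,\dots\}$. Expand it about $\mu_*>0$ as $\sum_j(\mu-\mu_*)^jG_j$. Since $\sum_j(\mu_*/2)^j\|G_j\|_{L^2}<\infty$, for a.e.\ $x$ the series converges on the whole disc $|\mu-\mu_*|<\mu_*/2$.

Let $Z$ be the set where all $G_j$ vanish. By analytic continuation $1_ZG\equiv0$. Taking residues gives $\nabla f_k=0$ a.e.\ on $Z$ for every $k$. Some $f_k$ is nonconstant, and it is real analytic in the connected set $\Omega$. So $|Z|=0$. For a.e.\ $x$ the series therefore has only countably many zeros in the disc, and Fubini's theorem concludes the proof.
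\end{proof}

The second is a form of the velocity averaging lemma \cite{GLPS}, with its usual Fourier proof.

\begin{proposition}\label{p:avg}
Let $Q$ be a cube, let $\xi,\nu\in\R^d$ be linearly independent, and let $p_n\rightharpoonup0$ in $L^2(Q)$. Then
\[
I_n(\theta):=\sup_{|\Theta|\le1}\Big|\int_Q\Theta\big((\xi+\theta\nu)\cdot x\big)\,p_n(x)\,dx\Big|\longrightarrow0\quad\text{in }L^2(0,1),
\]
where the supremum is over Borel functions on $\R$.
\end{proposition}

\begin{proof}
Extend $p_n$ by zero. The number $I_n(\theta)$ is the $L^1$ norm of the density of the image of $p_n\,dx$ under $x\mapsto(\xi+\theta\nu)\cdot x$. This density is supported in a fixed interval. By Plancherel's theorem,
\[
\int_0^1I_n^2\,d\theta\le C\int_0^1\!\!\int_\R|\widehat p_n(t\xi+t\theta\nu)|^2\,dt\,d\theta.
\]
The part $|t|\le T$ tends to zero by bounded convergence. Substituting $s=t\theta$ bounds the rest by $CT^{-1}\iint|\widehat p_n(t\xi+s\nu)|^2\,dt\,ds$. The last integral is bounded in $n$, because the marginal of $p_n$ on the plane spanned by $\xi,\nu$ is bounded in $L^2$. Let $T\to\infty$.
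\end{proof}

We can now decompose Newton's step.

\begin{proposition}\label{p:two}
Let $d\ge2$ and $\ep>0$. Let $A:H\to H'$ be symmetric, with $m\|v\|^2\le\langle Av,v\rangle\le M\|v\|^2$, and let $0\ne h\in H$. There are weights $\mu_1$ and $\mu_2\ge m/2$ for which
\[
w_1=S_{\mu_1}Ah,\qquad w_2=S_{\mu_2}A(h-w_1)
\]
satisfy $\|w_1\|<\Gamma\|h\|$, with $\|h-w_1-w_2\|$ as small as we wish.
\end{proposition}

\begin{proof}
We may assume $\|h\|=1$. Put $f=Ah$ and $\delta=m/2$, and fix $\eta\in(0,1)$. Constants $C$ depend only on $m,M,\ep,\Omega$. By the Riesz theorem there is a linear map $F:H\to L^2(\Omega)^d$ of norm at most $K$ such that
\[
c(v,\phi):=\langle Av+\delta\Delta v-\ep v,\phi\rangle=\int_\Omega Fv\cdot\nabla\phi.
\]
The form $c$ is symmetric, and $c(v,v)\ge\delta\|v\|^2-\ep\|v\|_{L^2}^2$.

\medskip\noindent\emph{1) Amplitude and directions.}
By Proposition \ref{p:crit}, choose a constant $\mu_0\in[M,2M]$ such that $w_0=S_{\mu_0}f$ has nonzero gradient a.e. Put $z_0=w_0-h$. Then $\|w_0\|\le1$ and $\|z_0\|\le2$. Choose $0\le\alpha\in C_c^\infty(\Omega)$ with
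\begin{equation}\label{amp}
\big\|\,\delta\alpha^2-|Fz_0\cdot\nabla z_0|\,\big\|_{L^1}<\eta,\qquad\text{so that}\quad\|\alpha\|_{L^2}^2\le(4K+\eta)/\delta.
\end{equation}
Next choose $\delta_1>0$ by dominated convergence, and then a field $\bar\sigma$ that is constant on the cells of a fine grid, such that
\begin{equation}\label{d1}
\int_\Omega\Big((|\nabla w_0|+\alpha)^2-\frac{\mu_0}{\delta_1}|\nabla w_0|^2\Big)^+<\eta,\qquad
\int_\Omega\alpha|\mu_0\nabla w_0-\bar\sigma|<\eta\delta_1.
\end{equation}

Take a compactly supported piecewise affine $z\in H$ with $\|z-z_0\|<\eta$. Choose finitely many open cubes $Q_i$, with disjoint closures in $\Omega$, as follows. On $Q_i$ the fields $\bar\sigma$ and $\nabla z=\xi_i$ are constant, and one unit edge direction $\nu_i$ is perpendicular to $\bar\sigma$. The union $Q$ of the cubes satisfies
\begin{equation}\label{rest}
\|\nabla z\|_{L^2(\Omega\setminus Q)}<\eta.
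\end{equation}
Let $\tau_i\perp\nu_i$ be a second unit edge direction. Add to $z$ a small multiple of a test function equal to $x\cdot\tau_i$ on each $Q_i$. This preserves the preceding requirements on $\|z-z_0\|$ and the cubes, and ensures $\xi_i\cdot\tau_i\ne0$ for all $i$.

\medskip\noindent\emph{2) Oscillations.}
Divide each $Q_i$ into $n^d$ equal cubes $q$. Take $\chi_q\in C_c^\infty(q;[0,1])$ with $\int\chi_q^2\ge(1-1/n)|q|$, and put
\[
\omega_q=k^{-1}\alpha\chi_q\dist(kx\cdot\nu_i,\mathbb Z).
\]
As $k\to\infty$, $\omega_q\to0$ uniformly and weakly in $H$, and $\nabla\omega_q=\pm\alpha\chi_q\nu_i+O(1/k)$. Hence $\liminf c(\omega_q,\omega_q)\ge\delta\int\alpha^2\chi_q^2$.

We choose the frequencies $k=k(q)$ one after another. By weak convergence, each can be taken so large that $c(\omega_q,\omega_{q'})$ is arbitrarily small for all earlier $q'$. In this way $\omega^n=\sum_q\omega_q$ can be made to satisfy, for every $q\subset Q_i$,
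\begin{equation}\label{osc}
|\omega^n|\le\frac1n,\qquad\min_\pm|\nabla\omega^n\pm\alpha\chi_q\nu_i|\le\frac1n\ \text{ on }q,\qquad
c(\omega^n,\omega_q)\ge\delta\int_q\alpha^2\chi_q^2-\frac{|q|}n.
\end{equation}
The $\omega^n$ are uniformly Lipschitz and tend weakly to zero, and $\limsup\|\omega^n\|\le\|\alpha\|_{L^2}$.

The functions $\pi_n=F(z+\omega^n)\cdot\nabla(z+\omega^n)$ are bounded in $L^2$. Pass to a subsequence with weak limit $\pi$. The two mixed terms in $\pi_n$ tend weakly to zero, and $\int_qF\omega^n\cdot\nabla\omega^n=c(\omega^n,\omega_q)$. A bounded sequence in $L^2(Q)$ has the same weak limit as its averages over the shrinking cubes $q$. So \eqref{osc} gives $\pi\ge Fz\cdot\nabla z+\delta\alpha^2$ on $Q$. With \eqref{amp} and \eqref{rest} we obtain
\begin{equation}\label{power}
\int_Q\pi^-\le C\eta,\qquad\int_{\Omega\setminus Q}|\pi_n|\le C\eta.
\end{equation}

\medskip\noindent\emph{3) The first step.}
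Let $v_n=w_0+\omega^n$. Since $\omega^n\to0$ in $L^2$, we have $f+\delta_1\Delta v_n-\ep v_n=-\nabla\cdot\sigma_n$ with
\[
\sigma_n=\mu_0\nabla w_0-\delta_1\nabla v_n+o(1)\quad\text{in }L^2.
\]
By \eqref{osc} and $\bar\sigma\cdot\nu_i=0$, up to a term tending to zero in $L^1$,
\[
\sigma_n\cdot\nabla v_n\ge\mu_0|\nabla w_0|^2-\delta_1(|\nabla w_0|+\alpha)^2-\alpha|\mu_0\nabla w_0-\bar\sigma|.
\]
Now \eqref{primal} and \eqref{d1} give
\begin{equation}\label{first}
\limsup_n\dist(v_n,R_{\delta_1}(f))^2\le4\eta.
\end{equation}

\medskip\noindent\emph{4) The second step.}
On $Q_i$ define
\[
Y_n(x)=x+\frac{\omega^n(x)}{\xi_i\cdot\tau_i}\,\tau_i.
\]
The function $\omega^n$ vanishes on $\partial Q_i$, and $|\tau_i\cdot\nabla\omega^n|\le1/n$. For large $n$, $Y_n$ thus maps each segment of $Q_i$ in the direction $\tau_i$ increasingly onto itself, and is a bi-Lipschitz map of $Q_i$ onto $Q_i$. It tends uniformly to the identity, and its Jacobian $J_n$ tends uniformly to $1$. Consequently
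\[
\widetilde\pi_n:=(\pi_n/J_n)\circ Y_n^{-1}\rightharpoonup\pi\quad\text{in }L^2(Q_i).
\]

Let $\rho\in C_c^\infty(\Omega)$ equal $x\cdot\nu_i$ on each $Q_i$. Apply Proposition \ref{p:avg} on each $Q_i$ to $\xi_i$, $\nu_i$ and $p_n=\widetilde\pi_n-\pi$. Along a subsequence, $I_n(\theta)\to0$ for all $i$ and a.e.\ $\theta\in(0,1)$. Fix such a $\theta$ with $\theta\|\rho\|<\eta$, and put
\[
y_n=z+\omega^n+\theta\rho.
\]
On $Q_i$ we have $y_n=\ell_i\circ Y_n$, where $\ell_i$ is affine with gradient $\xi_i+\theta\nu_i$.

Let $\phi\in D(y_n)$, with $\nabla\phi=\vartheta\nabla y_n$. Then $\nabla(\phi\circ Y_n^{-1})=(\vartheta\circ Y_n^{-1})\nabla\ell_i$. As $Q_i$ is convex, $\phi\circ Y_n^{-1}$ is a function of $\ell_i$. Hence $\vartheta\circ Y_n^{-1}=\Theta(\ell_i)$ with $0\le\Theta\le1$, and
\[
\int_{Q_i}\vartheta\pi_n=\int_{Q_i}\Theta(\ell_i)\widetilde\pi_n\ge-\int_{Q_i}\pi^--I_n(\theta).
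\]
Since $\|Fy_n\cdot\nabla y_n-\pi_n\|_{L^1}\le C\eta$, it follows from \eqref{power} that
\[
c(y_n,\phi)=\int_\Omega\vartheta\,Fy_n\cdot\nabla y_n\ge-C\eta-o(1),
\]
uniformly in $\phi\in D(y_n)$. By \eqref{dual},
\begin{equation}\label{second}
\limsup_n\dist(y_n,R_\delta(Ay_n))^2\le C\eta.
\end{equation}

\medskip\noindent\emph{5) Conclusion.}
For large $n$, \eqref{first} and \eqref{second} give weights $\mu_1$ and $\mu_2\ge\delta$ with
\[
\|w_1-v_n\|\le C\sqrt\eta,\qquad\|S_{\mu_2}Ay_n-y_n\|\le C\sqrt\eta.
\]
As $\|y_n-(v_n-h)\|\le2\eta$, we get $\|h-w_1+y_n\|\le C\sqrt\eta$. The operator $S_{\mu_2}A$ has norm at most $M/\delta$, so also $\|w_2+y_n\|\le C\sqrt\eta$. Therefore $\|h-w_1-w_2\|\le C\sqrt\eta$. Finally, $\|w_1\|\le1+\sqrt{4K/\delta}+C\sqrt\eta<\Gamma$ for small $\eta$.
\end{proof}

Our main result follows.

\begin{theorem}\label{th:two}
Let $d\ge2$ and $\kappa>0$, and assume \eqref{A1} and \eqref{A2}. For every $u\ne\hu$ sufficiently close to $\hu$, Step 1 of Algorithm \ref{alg} terminates, and
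\begin{equation}\label{main}
\|u_1-\hu\|\le C\|u-\hu\|,\qquad\|\tu-\hu\|\le C\|u-\hu\|^2.
\end{equation}
The constant $C$ depends only on $m$, $M$, $L$ and $c_P/\kappa$. In particular, repeated cycles converge locally and quadratically to $\hu$ in $H$.
\end{theorem}

\begin{proof}
We have $f\ne0$ and $\|h\|\le\|f\|_*/m$. By Proposition \ref{p:two}, \eqref{stab} and \eqref{cells}, for large $N$ there are admissible pairs in $\Lambda_N^2$ with $w_1+w_2\to h$ as $N\to\infty$. The admissible pairs form a compact set, so minimizers exist. By \eqref{model} they also satisfy $w_1+w_2\to h$. Hence \eqref{test} holds for all large $N$.

Put $E=\|u-\hu\|$. Then $\|f\|_*\le ME$ and $\|w_1\|\le\Gamma ME/m$. This gives the first estimate, and $u_1\in U$ for small $E$. Next,
\[
\tu-\hu=(u-h-\hu)+(h-w_1-w_2)-S_{\hl_2/\kappa}\big(e'(u-w_1)-f+Aw_1\big).
\]
The first term is bounded by \eqref{newton}. The second has norm at most $M^2E^2/m$, by \eqref{test}. By \eqref{A2}, \eqref{stab} and $\hl_2/\kappa\ge m/2$, the third has norm at most $\frac{2L}m(2E+\|w_1\|)\|w_1\|$. This proves \eqref{main}.
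\end{proof}

\begin{remark}
Accuracy $\eta$ is thus reached in $O(\log\log(1/\eta))$ gradient steps. The first step of a cycle may increase the energy, but it increases the error by at most a fixed factor.
\end{remark}

\subsection{Error analysis: one step}

We return to the rule of \cite{NP}, in which $\hl$ minimizes $j_u(\kappa g(u,\lambda))$, now over $\Lambda_N$. Its behaviour is governed by the form
\[
b(v,w)=e''(\hu;v,w)-\frac1\kappa\int_\Omega vw
\]
and by the condition
\begin{equation}\label{markov}
b(v,\Phi(v))\ge0,\qquad\forall v\in H,\ \Phi\in\mathcal M.
\end{equation}

\begin{proposition}\label{p:markov}
Condition \eqref{markov} holds if and only if $b$ is a Dirichlet form on $L^2(\Omega)$ with domain $H$. In that case
\begin{equation}\label{strong}
b(v,\Phi(v))\ge m\int_\Omega\nabla v\cdot\nabla\Phi(v),\qquad\forall v\in C_c^\infty(\Omega),\ \Phi\in\mathcal M.
\end{equation}
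\end{proposition}

\begin{proof}
A Dirichlet form does not increase under the normal contractions $v\mapsto v-t\Phi(v)$, $0\le t\le1$. Differentiating at $t=0$ gives \eqref{markov}.

Conversely, assume \eqref{markov} and let $\Phi,\Psi\in\mathcal M$. For $\eta>0$, $\Psi(v)$ is a nondecreasing Lipschitz function of $\Phi(v)+\eta v$. Letting $\eta\to0$ gives
\begin{equation}\label{cross}
b(\Phi(v),\Psi(v))\ge0.
\end{equation}
For $v_1=\min(v^+,1)$ it follows that $b(v,v)-b(v_1,v_1)=b(v+v_1,v-v_1)\ge0$. The form $b$ is nonnegative by \eqref{markov} and closed by \eqref{A1}, so it is a Dirichlet form.

Let $\Phi_j\in\mathcal M$ have derivative $1_{(jt,(j+1)t)}$, where $t>0$ and $j\in\mathbb Z$. Let $\Phi^t=\sum c_j\Phi_j$, $0\le c_j\le1$, interpolate $\Phi$ on $t\mathbb Z$. For $v\in C_c^\infty(\Omega)$ the sum $v=\sum\Phi_j(v)$ is finite, and $\sum\Phi_j(v)^2\le t|v|$. By \eqref{cross} and \eqref{A1},
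\[
b(v,\Phi^t(v))\ge\sum_jc_j\,b(\Phi_j(v),\Phi_j(v))\ge m\int_\Omega\nabla v\cdot\nabla\Phi^t(v)-\ep t\|v\|_{L^1}.
\]
As $t\to0$, $\Phi^t(v)\rightharpoonup\Phi(v)$ in $H$, and \eqref{strong} follows.
\end{proof}

We shall need the Beurling--Deny formula \cite[Theorem 3.2.3]{FOT}. A Dirichlet form on $L^2(\Omega)$ with core $C_c^\infty(\Omega)$ is given on that core by
\begin{equation}\label{BD}
\sum_{i,j}\int\partial_iv\,\partial_jw\,d\nu_{ij}+\iint(v(x)-v(y))(w(x)-w(y))\,dJ+\int vw\,d\nu_0.
\end{equation}
Here $(\nu_{ij})$ is a symmetric nonnegative definite matrix of Radon measures, $J\ge0$ is a symmetric Radon measure off the diagonal, and $\nu_0\ge0$ is a Radon measure.

\begin{theorem}\label{th:one}
Let $d\ge1$ and $\kappa>0$, and assume \eqref{A1} and \eqref{A2}. The following are equivalent.
\begin{enumerate}
\item[(i)] If $d\ge3$: $b$ is a Dirichlet form. If $d\le2$: $b(v,w)=\int_\Omega B\nabla v\cdot\nabla w$ for a bounded measurable symmetric matrix field $B$.
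\item[(ii)] There is $C$ such that, for every $u\ne\hu$ in $U$ and all $N\ge N_0(u)$, the optimal weights $\hl\in\Lambda_N$ satisfy
\[
\|u-\kappa g(u,\hl)-\hu\|\le C\|u-\hu\|^2.
\]
\item[(iii)] As $u\to\hu$, $\ \inf_\lambda\|u-\kappa g(u,\lambda)-\hu\|=o(\|u-\hu\|)$, where the infimum is over all weights.
\end{enumerate}
The constant in (ii) can be taken to depend only on $m$, $M$ and $L$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $\widehat A=e''(\hu)$. We claim that $v\in\overline{R_m(\widehat Av)}$ for every $v\in H$. By \eqref{stab} the set of such $v$ is closed, so we may take $v\in C_c^\infty(\Omega)$. For $d\ge3$ the claim follows from \eqref{strong} and Proposition \ref{p:wire}. For $d\le2$, testing \eqref{A1} with $k^{-1}\varphi\sin(k\xi\cdot x)$, $\varphi\in C_c^\infty(\Omega)$, $k\to\infty$, shows that $B\ge mI$ a.e. We then use \eqref{primal} with $\sigma=(B-mI)\nabla v$.

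Take $v=u-\hu$. Since $\|e'(u)-\widehat Av\|_*\le\frac L2\|v\|^2$, the claim, \eqref{stab} and \eqref{newton} give $\dist(h,R_m(e'(u)))\le\frac{2L}m\|v\|^2$. By \eqref{cells} and \eqref{model}, for large $N$,
\[
\|\kappa g(u,\hl)-h\|\le\sqrt{M/m}\,\Big(\frac{2L}m+1\Big)\|v\|^2.
\]
Together with \eqref{newton} this proves (ii). Clearly (ii) implies (iii).

(iii)$\Rightarrow$(i). Fix $v\in H$ and take $u=\hu+tv$, $t\downarrow0$. Then $e'(u)/t\to\widehat Av$ in $H'$. By (iii) there are weights $\mu_t$ such that $w_t=S_{\mu_t}e'(u)/t$ satisfies
\begin{equation}\label{limit}
w_t\to v\ \text{ in }H,\qquad r_t:=-\nabla\cdot(\mu_t\nabla w_t)\to b(v,\cdot)\ \text{ in }H'.
\end{equation}
For $\Phi\in\mathcal M$ we have $\langle r_t,\Phi(w_t)\rangle\ge0$ and $\Phi(w_t)\rightharpoonup\Phi(v)$. This gives \eqref{markov} in every dimension, and (i) for $d\ge3$.

Let $d\le2$. Suppose that $v\in C_c^\infty(\Omega)$ equals a constant $a$ near a closed ball $\overline O\subset\Omega$. Let $0\le\varphi\in C_c^\infty(O)$ and $s>0$, and use \eqref{limit} with $v+s\varphi$ in place of $v$. After passing to a sequence of $t$ and slightly enlarging $O$, we have $w_t\to a$ uniformly on $\partial O$. For $d=2$ this holds because a subsequence converges in $H^1$ on almost every concentric circle. Then
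\[
\phi_t=\big(w_t-\max_{\partial O}w_t\big)^+1_O
\]
belongs to $H$, tends weakly to $s\varphi$, and satisfies $\langle r_t,\phi_t\rangle\ge0$. Hence $b(v+s\varphi,\varphi)\ge0$. Letting $s\to0$, and repeating the argument for $-v$, we get $b(v,\varphi)=0$.

By linearity and a partition of unity, $b(v,\varphi)=0$ for all test functions such that $v$ is constant near the support of $\varphi$. In \eqref{BD}, disjoint supports now give $J=0$, and taking $v=1$ near the support of $\varphi$ gives $\nu_0=0$. Add the upper bounds \eqref{A1} for $\varphi\cos(k\xi\cdot x)$ and $\varphi\sin(k\xi\cdot x)$, divide by $k^2$, and let $k\to\infty$. This yields $0\le\sum\xi_i\xi_j\nu_{ij}\le M|\xi|^2dx$. Thus the $\nu_{ij}$ have bounded densities, which proves (i).
\end{proof}

\begin{remark}
Dropping the bounds $1/N\le\lambda\le N$ can only lower the minimum of $j_u$. So (ii) also holds for the weight of Theorem \ref{th:NP} on a sufficiently fine partition, whenever that weight exists. When (i) fails, no rule for choosing a single weight satisfies a superlinear estimate near $\hu$.
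\end{remark}

\subsection{Error analysis: two steps, $d=1$}

On an interval there is no direction transverse to the flux, and Theorem \ref{th:two} fails (Proposition \ref{p:1dfail}). Two steps still suffice if the step size may be chosen as well. Here we use the global convexity assumed in \cite{NP}.

\begin{theorem}\label{th:1d}
Let $d=1$, and let $e$ be $C^2$ and satisfy \eqref{A1} on all of $H$. Let $u\ne\hu$, $v\in H$ and $\eta>0$. For every sufficiently large $\kappa$ there are two piecewise constant weights for which two steps \eqref{step} from $u$ end within distance $\eta$ of $v$. In particular, under \eqref{A2}, the choice $v=u-h$ and $\eta=\|e'(u)\|_*^2$ gives the second estimate in \eqref{main}.
\end{theorem}

\begin{proof}
For fixed weights $\mu_1,\mu_2$, the end point depends continuously on $\ep\ge0$. By this and \eqref{cells}, we may take $\ep=0$ and use arbitrary weights.

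Write $e'(u)=-\sigma'$ with $\sigma\in L^2$ nonconstant. After adding a constant, $\sigma\ne0$ a.e.\ and $s=\operatorname{sign}\sigma$ takes both values on sets of positive measure. The closed convex set
\[
Z=\{z\in H:\ sz'\ge1+|u'-v'|\ \text{a.e.}\}
\]
is therefore nonempty. Let $z$ minimize the strongly convex functional $e(v-z)-\frac m4\|z\|^2$ on $Z$. Since $z+D(z)\subset Z$,
\[
-e'(v-z;\phi)-\frac m2\int z'\phi'\ge0,\qquad\forall\phi\in D(z).
\]
By \eqref{dual}, $-z\in\overline{R_{m/2}(e'(v-z))}$. So one step leads from $v-z$ arbitrarily close to $v$.

The function $w=u-v+z$ satisfies $sw'\ge1$. Let $\mu_k$ be $\sigma/w'$ truncated to $[1/k,k]$. Then $\sigma/\mu_k\to w'$ in $L^2$ by dominated convergence. Multiply $\mu_k$ on $\{s=1\}$ by a constant tending to $1$, so that $\int\sigma/\mu_k=0$. Then $S_{\mu_k}e'(u)\to w$. So one step leads from $u$ arbitrarily close to $v-z$. The continuity of $e'$ completes the proof.
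\end{proof}

\section{Model problems}\label{s:models}

\subsection{The number of steps}

Let $B$ be bounded, measurable, symmetric and uniformly elliptic, and let $c\ge0$ and $p\in L^2(\Omega)$. For $d\le3$ consider
\[
e(u)=\int_\Omega\tfrac12B\nabla u\cdot\nabla u+\tfrac c2u^2+\tfrac14u^4-pu\,dx.
\]
If $d=3$ and $c\ge1/\kappa$, Theorem \ref{th:one} gives a quadratic estimate in one step, however anisotropic $B$ is. If $d=2$, one step suffices only when $c+3\hu^2\equiv1/\kappa$, while two steps always suffice.

Next consider the tracking functional $e(u)=\frac12\|u\|^2+\frac12\|Gu-p\|_{L^2}^2$, where $G=(-\Delta)^{-1}$. For nonzero $v,w\ge0$ with disjoint supports, $b(v,w)=\int Gv\,Gw>0$. Thus \eqref{markov} fails for $v-tw$ and $\Phi(s)=s^+$ when $t$ is large. For every $\kappa>0$ and $d\ge2$, the least number of steps giving a quadratic estimate is therefore exactly two.

The numerical example in \cite{NP} has $d=1$, $\kappa=50$ and $e''(\hu;v,w)=\int_{-1}^1a(v'w'+vw)$, with $a=1-x^2/2$. Condition (i) fails because $a\not\equiv1/\kappa$. The proof of (iii)$\Rightarrow$(i) uses only the bounds \eqref{A1} at $\hu$ and the convergence $e'(\hu+tv)/t\to e''(\hu)v$, both of which hold there. So no choice of weights gives a superlinear one-step estimate. This is consistent with the linear phase reported in \cite{NP}.

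\subsection{Fixed partitions}

On a fixed partition the projection in Theorem \ref{th:NP} cannot be removed, even if any fixed number of steps is allowed.

\begin{proposition}\label{p:fixed}
Let $e(u)=\frac12\int_\Omega(B\nabla u\cdot\nabla u+cu^2)$, with a constant symmetric matrix $B>0$ and a constant $c\ge0$. Assume that $B$ is not scalar or that $c\ne1/\kappa$. Let $O\subset\Omega$ be open, $0\ne v\in C_c^\infty(O)$ and $k\ge1$. There is $\beta>0$ such that any $k$ steps \eqref{step} from $u_0=tv$, $t\in\R$, with weights constant on $O$, satisfy $\|u_k\|\ge\beta\|u_0\|$.
\end{proposition}

\begin{proof}
By linearity take $t=1$. If the $j$th weight equals $\kappa\mu_j$ on $O$, then $\mathcal L_ju_j=\mathcal P_ju_{j-1}$ in $O$, where
\[
\mathcal L_j=\frac{-\mu_j\Delta+\ep}{1+\mu_j},\qquad
\mathcal P_j=\frac{-\mu_j\Delta+\nabla\cdot B\nabla+\ep-c}{1+\mu_j}.
\]
These operators commute, so $\mathcal L_1\cdots\mathcal L_ku_k=\mathcal P_1\cdots\mathcal P_kv$ in $O$. Suppose that $u_k\to0$ along a sequence of choices of weights. We may assume that each $\mu_j$ converges in $[0,\infty]$. All coefficients then converge, and by hypothesis no $\mathcal P_j$ tends to zero. In the limit, a nonzero operator with constant coefficients annihilates $v$. The Fourier transform gives $v=0$, a contradiction.
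\end{proof}

\subsection{Fixed step size on an interval}

\begin{proposition}\label{p:1dfail}
Let $\Omega=(-1,1)$, $e(u)=\frac1{32\kappa}\int u'^2$ and $u_0=t(1-x^2)$, $t>0$. Two steps \eqref{step} with arbitrary weights give $\|u_2'\|_{L^1}\ge t/4$.
\end{proposition}

\begin{proof}
Take $t=1$. The steps $w_j=u_{j-1}-u_j$ satisfy $-(a_jw_j')'+16w_j=-u_{j-1}''$, where $a_j=16\lambda_j$. By the maximum principle $0\le w_1\le1/8$. Hence $a_1w_1'$ is nonincreasing, $w_1$ is unimodal, and $\|w_1'\|_{L^1}\le1/4$.

Suppose that $\|u_2'\|_{L^1}<1/4$. Then $|w_1'|+|u_2'|<1$ on subsets of positive measure of both $(-1,-\frac12)$ and $(\frac12,1)$. At almost all points $x_-$ and $x_+$ of these subsets, $w_2'(x_-)>0>w_2'(x_+)$ and $|u_1'(x_\pm)|\le3$. Integrating the equation for $w_2$ gives
\[
16\int_{x_-}^{x_+}w_2=\big[a_2w_2'-u_1'\big]_{x_-}^{x_+}\le6.
\]
But $w_2=u_0-w_1-u_2\ge u_0-\frac14$, so the left side is at least $16(\frac{11}{12}-\frac12)=\frac{20}3$. This is a contradiction.
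\end{proof}

\section{Conclusions}\label{s:final}

For $d\ge2$, the scalar weights introduced in \cite{NP} give quadratic convergence of the whole error, for every smooth strongly convex energy and every fixed step size. Two gradient steps per cycle are sufficient and in general necessary. One step is enough exactly under condition (i) of Theorem \ref{th:one}.

These results count gradient steps and do not measure arithmetic cost. The partition depends on the iterate, and our proofs bound neither its size nor the contrast of the weights. The inner minimization is also nonconvex in general. We therefore do not claim that Algorithm \ref{alg} is cheaper than Newton's method. Bounds on the partition under regularity assumptions on the data remain to be found.

\end{document}
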